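# Fourier Integral Attention Attains Intrinsic-Dimension Minimax Rates, Uniformly in the Key Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier attention is a Nadaraya–Watson estimator whose kernel is a product of powers $\operatorname{sinc}^l$. Nguyen et al. stated the mean squared error rate $N^{-4/(D+4)}$ for $N$ keys with a smooth density on $\mathbb R^D$ and $l\ge 6$. They left open $l\in\{2,3,4,5\}$, although their main experiments use $l=4$. We prove that every even $l\ge4$ attains the minimax rate $N^{-4/(d+4)}$ when the keys lie on a $d$-dimensional manifold, with a constant independent of $D$. For arbitrary key distributions on sets of dimension $d$, we determine the worst-case risk over Hölder functions of order $\beta\le1$ up to constants, again uniformly in $D$. The best tuned risk is minimax exactly when $l>2\beta+1$. Both results rest on a sharp tail bound for heavy-tailed product kernels on doubling sets. We also settle the other open powers in the original setting. The rate for $l=2$ is exactly $N^{-2/(D+2)}$. For $l=3,5$ the mean squared error is infinite, and clipping the output restores the minimax rate.

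## 1 Introduction

A transformer [2] mixes information across tokens through attention, and one attention head can be read as a kernel regression of the values on the keys [1, 3]. Nguyen et al. [1] used this reading to design the FourierFormer, in which the Gaussian kernel is replaced by a product of transformed sinc functions. Their motivation was dependence between the features of the keys. Their risk bound, however, needs a density on all of $\mathbb R^D$, and its rate is governed by $D$ however strongly the features are related. It also excludes the kernel used in their main experiments. This paper removes these restrictions.

### 1.1 Fourier Attention

Keys $k_1,\dots,k_N\in\mathbb R^D$ come with values $v_i=f(k_i)+\varepsilon_i$ in a Euclidean space. Throughout, $\|f\|\le L$. Given the keys and the query, the noises are centred and uncorrelated, with $\mathbb E\|\varepsilon_i\|^2\le\sigma^2$.

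For $\phi:[-1,1]\to\mathbb R$, put $g(z)=\phi(\operatorname{sinc}z)$, where $\operatorname{sinc}z=\sin(z)/z$, and $K(u)=\prod_{j=1}^Dg(u_j)$. The output of Fourier attention with radius $R$ at a query $q$ is
$$
f_{N,R}(q)=\frac{\sum_{i=1}^N v_i\,K(R(k_i-q))}{\sum_{i=1}^N K(R(k_i-q))},\tag{1}
$$
and we set it to $0$ if the denominator vanishes. When $K\ge0$ we write $\widehat f_{N,R}=f_{N,R}$. Otherwise $\widehat f_{N,R}$ denotes the *clipped* output, the projection of $f_{N,R}$ onto the ball of radius $L$.

The guarantee for this estimator in [1] is Theorem 2 there. The keys are i.i.d. with density $p$, and $p,f$ have $m+1$ bounded derivatives. The moments of $g$ of orders $1,\dots,m$ vanish, and its absolute moments up to order $2m+2$ are finite. The stated conclusion is
$$
\mathbb E\big(f_{N,R}(q)-f(q)\big)^2\le\frac{C_1R^{-2(m+1)}+(f(q)+C_2)R^D/N}{p^2(q)\,J(R)},\tag{2}
$$
where $J(R)=1-p^{-2}(q)\big(C_3R^{-2(m+1)}+C_4R^D\log(NR)/N\big)$. For $\phi(z)=z^l$ the hypotheses require $l\ge6$, and the rate is $N^{-4/(D+4)}$. The powers $l\in\{2,3,4,5\}$ are left open in [1, Appendix A.2].

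### 1.2 Contribution

We improve (2) in three ways.

1. **The intrinsic dimension replaces $D$, in the exponent and in the constant.** For keys on a $d$-dimensional manifold and every integer $l\ge4$, the pointwise risk of $\widehat f_{N,R}$ is $\mathcal O(R^{-4}+R^d/N)$, uniformly in $D$ (Theorem 2). The required power does not grow with $d$.
2. **No density or independence is needed for Hölder targets.** We give matching upper and lower bounds on the worst-case risk for all $N\ge1$, $R\ge2$ and $\phi(z)=|z|^l$ with $l>1$. Up to a logarithm, the upper bound also holds for causal attention on arbitrary key sequences (Theorem 3).
3. **The four open powers are settled.** In the setting of [1], we also halve the moment assumption, remove $J(R)$, and show that (2) needs a correction when $g$ changes sign (Theorem 4).

**Organization.** Section 2 presents the tail bound behind the results. Section 3 states the risk bounds, Section 4 compares them with earlier work, and Section 5 concludes. A further lower bound and the proofs are in the appendices.

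**Notation.** The norm $\|\cdot\|$ is Euclidean and $B(x,r)$ is a closed ball. We write $\mathcal N(S,r)$ for the least number of sets of diameter at most $r$ that cover $S$. Standard basis vectors are $e_j$, and $\Psi_\#\nu$ is the image of a measure $\nu$ under $\Psi$. All sets and maps are Borel. Positive constants $c,C$, and those hidden in $\mathcal O(\cdot)$, may change between lines. They depend only on the parameters named in the result being proved.

## 2 Fourier Kernels on Sets of Low Dimension

We measure dimension in the sense of Assouad [4].

**Definition 1.** A set $S\subset\mathbb R^D$ is *$(\Lambda,d)$-homogeneous* if $\mathcal N(S\cap B(x,\rho),r)\le\Lambda(\rho/r)^d$ for all $x\in\mathbb R^D$ and $0<r\le\rho$.

The property is preserved by translations, dilations and passage to subsets. It holds for a $d$-dimensional subspace, with $\Lambda$ depending only on $d$. It holds for a compact $d$-dimensional $C^1$ submanifold, with $\Lambda$ depending on $d$ and on the number and distortion of its charts. Every doubling set is homogeneous for some $\Lambda$ and $d$.

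Let $h(z)=(1+z^2/3)^{-1/2}$. We use two elementary inequalities:
$$
|\operatorname{sinc}z|\le h(z)\quad(z\in\mathbb R),\qquad\prod_{j=1}^D\operatorname{sinc}u_j\ge\frac56\quad(\|u\|\le1).\tag{3}
$$
The first says that $1/\sin^2z\ge z^{-2}+1/3$. For $0<|z|<\pi$ this follows from the Laurent series of $1/\sin^2z$, whose coefficients are nonnegative. For $|z|\ge\pi$ the right side is below $1$. The second inequality follows from $\operatorname{sinc}z\ge1-z^2/6$.

Define
$$
n(u)=1+\sum_{j=1}^D\min\{u_j^2,1\},\qquad H_l(u)=e^{5\sqrt{n(u)}}\prod_{j=1}^Dh(u_j)^l .
$$
By (3), $H_l$ dominates $\prod_j|\operatorname{sinc}u_j|^l$. The exponential factor lets it dominate derivatives and small translates of the kernel as well.

**Theorem 1.** *Let $l>1$. Let $\nu$ be a measure carried by a $(\Lambda,d)$-homogeneous subset of $\mathbb R^D$, with $\nu(A)\le1$ whenever $\operatorname{diam}A\le1$. Then for all $\rho\ge0$,*
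$$
\int_{\|u\|\ge\rho}H_l(u)\,\nu(du)\le C(1+\rho)^{1-l},
$$
*where $C$ depends only on $\Lambda$, $d$ and $l$.*

The proof is in Appendix B.1. The exponent is attained by Lebesgue measure on a coordinate axis. Two simpler arguments give weaker results. A radial majorant of the kernel decays only like $\|u\|^{-l}$, which gives $\rho^{d-l}$ and requires $l>d$. Summing over a grid of cubes gives the right exponent, with a constant at least exponential in $D$. Our proof shows instead that, at each location and scale, a homogeneous set can extend along only boundedly many coordinate axes.

Integrating the tail bound against $\gamma R^{-\gamma}\rho^{\gamma-1}d\rho$ on $[0,R]$ gives, for $\gamma>0$ and $R\ge2$,
$$
\int H_l(u)\min\Big\{1,\frac{\|u\|}R\Big\}^{\gamma}\nu(du)\le C\omega_\gamma(R),\qquad
\omega_\gamma(R):=\begin{cases}R^{-\gamma},&l>\gamma+1,\\ R^{-\gamma}\log R,&l=\gamma+1,\\ R^{1-l},&l<\gamma+1.\end{cases}\tag{4}
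$$
Here $C$ also depends on $\gamma$.

## 3 The Risk of Fourier Attention

### 3.1 Nonparametric Regression with Keys on a Manifold

Smoothness is needed only at the query.

**Definition 2.** Let $M\ge1$, let $d\ge1$ be an integer, and let $\Omega=\{x\in\mathbb R^d:\|x\|\le1/M\}$. A distribution $\mu$ on $\mathbb R^D$ is *$(M,d)$-regular at $q$, with density $p_0\in(0,M]$*, if the following hold.

1. It is carried by an $(M,d)$-homogeneous set $S$, and $\mu(A)\le M(\operatorname{diam}A)^d$ for all $A$.
2. We have $\mu=\Psi_\#(p\,dx)+\mu'$, where $\Psi:\Omega\to S$, $p:\Omega\to[0,\infty)$, and $\mu'$ is a nonnegative measure vanishing on $B(q,1/(4M))$.
3. There are a $D\times d$ matrix $W$ with $W^\top W=I_d$ and a bilinear map $Q$ of norm at most $M$ such that, for $x,y\in\Omega$,
$$
\|\Psi(x)-q-Wx-Q(x,x)\|\le M\|x\|^3,\qquad\|\Psi(x)-\Psi(y)\|\ge\tfrac12\|x-y\|,\qquad|p(x)-p_0|\le M\|x\|.
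$$

For example, a Lipschitz density on a compact $C^3$ submanifold without boundary is regular wherever it is positive: write the manifold near $q$ as a graph over its tangent space. A bounded Lipschitz density on $\mathbb R^D$ is the case $d=D$, $\Psi(x)=q+x$.

**Theorem 2.** *Let the keys be i.i.d. from a distribution that is $(M,d)$-regular at $q$ with density $p_0$. Suppose that a linear map $\Gamma$ of norm at most $L$ satisfies*
$$
\|f(y)-f(q)-\Gamma(y-q)\|\le L\|y-q\|^2\qquad(y\in S).
$$
*Let $\phi(z)=z^l$ with an integer $l\ge4$. Then there are constants $C_0,C$, depending only on $M$, $d$ and $l$, such that for all $N\ge1$ and $R\ge C_0/p_0$,*
$$
\mathbb E\big\|\widehat f_{N,R}(q)-f(q)\big\|^2\le C\left(\frac{L^2}{p_0^2R^4}+\frac{(\sigma^2+L^2)R^d}{p_0N}\right).
$$
*For $l=2$ the same bound holds with $R^{-2}\log^2R$ in place of $R^{-4}$.*

The proof is in Appendix B.2. We make three observations.

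First, $R\asymp N^{1/(d+4)}$ gives the rate $N^{-4/(d+4)}$. This is the minimax rate already for keys on a known $d$-dimensional subspace [5]. For even $l$ the estimator is exactly (1).

Second, the theorem covers $l=4$ for every $d$, even though $\int g(z)z^4\,dz=\infty$ and the hypotheses of (2) fail.

Third, $l=4$ is a borderline case on a curved manifold. Bounding the curvature term in absolute value loses a factor $\log R$ in the bias. We remove it by a cancellation that comes from the log-concavity of marginals of the cube.

### 3.2 Nonparametric Regression with Arbitrary Keys

We now allow atoms, holes, boundaries and dependence between keys.

**Theorem 3.** *Let $\phi(z)=|z|^l$ with real $l>1$, and let $0<\beta\le1$, $N\ge1$ and $R\ge2$. Let $S$ be bounded and $(\Lambda,d)$-homogeneous, and suppose $\|f(x)-f(y)\|\le L\|x-y\|^\beta$ on $S$. Put*
$$
\Delta=L^2\omega_{2\beta}(R)+(\sigma^2+L^2)\frac{\mathcal N(S,1/R)}N .
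$$
*The following hold with constants depending only on $\Lambda,d,l,\beta$.*

*(a) If $(q,k_1,\dots,k_N)$ is exchangeable with entries in $S$, then $\mathbb E\|f_{N,R}(q)-f(q)\|^2\le C\Delta$.*

*(b) Let $k_0,\dots,k_N$ be any fixed sequence in $S$, and let $f^{(i)}$ be the estimator (1) built from the pairs $(k_j,v_j)$ with $j<i$. Then*
$$
\frac1N\sum_{i=1}^N\mathbb E\|f^{(i)}(k_i)-f(k_i)\|^2\le C\Delta\log(N+1).
$$

*(c) Let $S=[0,1]^d\times\{0\}^{D-d}$ with an integer $d\geq1$, and let $L=\sigma=1$. For every $N$ and $R$ as above, there is a model as in (a), with i.i.d. query and keys, whose risk is at least $c\big(\omega_{2\beta}(R)+\min\{1,R^d/N\}\big)$.*

The proof is in Appendix B.3. The risk never exceeds $4L^2+\sigma^2$, so (a) and (c) determine the worst-case risk on the cube up to constants. The best deterministic radius $R\ge2$ attains the minimax rate $N^{-2\beta/(2\beta+d)}$ [6, Chapter 3] if and only if $l>2\beta+1$.

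For Lipschitz targets, $l=4$ is therefore the smallest optimal even power. It gives $N^{-2/(d+2)}$, whereas $l=2$ gives only $N^{-1/(d+1)}$. Appendix A shows that a bound on covering numbers cannot replace homogeneity.

### 3.3 General Transformations in Full Dimension

We return to the setting of [1]. Here constants may depend on $D,\phi,m,\sigma,L$ and on the bounds for $p$, $f$ and their derivatives.

**Theorem 4.** *Let the keys be i.i.d. with a density $p$ on $\mathbb R^D$, and let $p(q)>0$. Suppose that $p$ and $f$ have bounded continuous derivatives of orders $0,\dots,m+1$.*

*(a) Let $g$ be bounded, with $\int g\ne0$, $\int|g(z)||z|^{m+1}dz<\infty$ and $\int g(z)z^jdz=0$ for $1\le j\le m$. Then for all $N\ge1$ and $R>0$,*
$$
\mathbb E\big\|\widehat f_{N,R}(q)-f(q)\big\|^2\le\frac C{p^2(q)}\Big(R^{-2(m+1)}+\frac{R^D}N\Big).
$$
*The bound also holds for $\phi(z)=z^3$ and $m=1$, although $\int|g(z)|z^2dz=\infty$ in that case.*

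*(b) For $\phi(z)=z^2$ and $m=1$, the bound holds with $R^{-2}$ in place of $R^{-4}$. Conversely, let $p$ be standard Gaussian, let $f(x)=1-e^{-\|x\|^2}$, and let the noises be independent standard Gaussians. Then the risk at $q=0$ is at least $cN^{-2/(D+2)}$ for every $R>0$.*

*(c) Suppose that $\phi$ is Lipschitz and $g$ takes both signs. Suppose that $p>0$ everywhere, and that the values are scalar with independent standard Gaussian noises. Then $\mathbb E(f_{N,R}(q)-f(q))^2=\infty$ for all $N\ge2$ and $R>0$.*

The proof is in Appendix B.4. Part (c) shows that (2) cannot hold as stated for $\phi(z)=z^7$. The same applies to every admissible Lipschitz $\phi$ with $m\ge2$, since a vanishing second moment forces a change of sign. Part (a) recovers the intended rate for the clipped output, using $m+1$ absolute moments instead of $2m+2$.

The pointwise rates for twice differentiable targets are collected below. A star means that the output is clipped.

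| $\phi(z)$ | Stated in [1] | Density on $\mathbb R^D$ | Manifold, uniformly in $D$ |
|---|---|---|---|
| $z^2$ | open | $N^{-2/(D+2)}$, sharp | $N^{-2/(d+2)}$, up to logarithms |
| $z^3$ | open | $N^{-4/(D+4)}$ ⋆ | not treated |
| $z^4$ | open | $N^{-4/(D+4)}$ | $N^{-4/(d+4)}$ |
| $z^5$ | open | $N^{-4/(D+4)}$ ⋆ | $N^{-4/(d+4)}$ ⋆ |
| $z^l$, $l\ge6$ | $N^{-4/(D+4)}$ | $N^{-4/(D+4)}$ (⋆ for odd $l$) | $N^{-4/(d+4)}$ (⋆ for odd $l$) |

## 4 Related Work

**Fourier kernels and attention.** Ho and Walker [7] studied regression with the product sinc kernel, and [1] introduced the transformation $\phi$. We know of no later improvement of (2). Recent statistical work on attention treats compactly supported kernels [8] and transformers constructed to be minimax optimal for in-context regression [9]. The fact that a kernel regression estimator can fail to have moments goes back to Härdle and Marron [10]. Theorem 4(c) is an instance of that phenomenon.

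**Adaptation to intrinsic dimension.** Intrinsic-dimension rates are known for other smoothers, including local polynomials [11] and estimators whose kernel is a function of the distance [12, 13]. Schafgans and Zinde-Walsh [14] study multivariate kernel regression in vector and product metric spaces. For density estimation, Kim et al. [15] allow polynomial tails through an integrability condition on the radial majorant of the kernel. For $\operatorname{sinc}^l$, that approach needs $l>d$ to control the total weight and $l>d+2$ to control the second moment. Theorem 1 lowers these thresholds to $l>1$ and $l>3$ on homogeneous sets, with no dependence on $D$.

**Borrowed techniques.** The exchange of summations in the proof of Theorem 3 follows the covering arguments of distribution-free regression [6, 16]. Covering numbers were used for arbitrary design sequences by Kulkarni and Posner [17]. Reading a product of sinc functions as the Fourier transform of a marginal of the cube is familiar from Ball's work on cube slicing [18]. We also use an envelope for log-concave densities, in the form given by Kim and Samworth [19].

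## 5 Concluding Remarks

Despite its polynomial tails and its preferred coordinate system, Fourier attention with $\phi(z)=z^4$ attains minimax rates governed by the dimension of the set that carries the keys. The number of features enters neither the rate nor the constant.

Some questions remain. We have not optimized the dependence of the constants on $d$, and the radius is deterministic rather than learned. On curved manifolds, we have not determined the rate for $\phi(z)=z^3$, or whether the logarithm for $\phi(z)=z^2$ is necessary.

---

# Supplement

Appendix A gives an additional lower bound, and Appendix B contains the proofs.

## A Additional Theoretical Results

The bound in Theorem 3(a) displays only the covering number of $S$. The next result shows that its constant cannot be controlled by covering numbers alone.

**Proposition 1.** *Let $\phi(z)=|z|^l$ with $l>3$, and let $d\ge1$. For arbitrarily large $R$ there are a dimension $D$, a set $S\subset\mathbb R^D$, a distribution $\mu$ on $S$ and a $1$-Lipschitz function $f:S\to[0,1]$ with the following properties. We have $\mathcal N(S,\epsilon)\le3(\sqrt2/\epsilon)^d$ for all $\epsilon\le1$. With query and keys i.i.d. from $\mu$, the risk is at least $cR^{-2l/(l+d)}$ for every $N$, where $c$ is an absolute constant.*

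Since $2l/(l+d)<2$, no bound $C(R^{-2}+R^d/N)$ holds uniformly over these sets. The proof is in Appendix B.5.

## B Proofs

### B.1 Proof of Theorem 1

Let $S$ be the homogeneous set that carries $\nu$. Put $\epsilon=(l-1)/3$ and fix an integer $b\ge2$ with $d/(b-1)\le\epsilon$. Appending zero coordinates changes nothing, so we may assume $D\ge b$.

For $u\in S$, let $j_1,\dots,j_b$ index the $b$ coordinates of largest modulus, in decreasing order, with ties broken by index. Let $a_i\in\mathbb Z$ be $u_{j_i}$ rounded toward zero, and let $s=\lceil n(u)\rceil$. Then $|a_1|\ge\dots\ge|a_b|$. Let $S_{a,s}$ be the set of points of $S$ with given $a=(a_1,\dots,a_b)$ and $s$. The indices $j_i$ are not fixed on $S_{a,s}$, and the main task is to count their possible values.

**Sparse approximation.** Let $r$ be the number of nonzero entries of $a$. For $0\le i\le r$, put $w_i(u)=\sum_{t\le i}a_te_{j_t}$ and $i'=\min\{i+1,b\}$.

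At the indices $j_1,\dots,j_i$, the rounding error is below $1$ and $\min\{u_j^2,1\}=1$. At every other index, $|u_j|\le1+|a_{i'}|$, so $u_j^2\le(1+|a_{i'}|)^2\min\{u_j^2,1\}$. Summing over $j$ gives
$$
\|u-w_i(u)\|\le(1+|a_{i'}|)\sqrt s.\tag{5}
$$

**Counting the indices.** Fix $1\le i\le r$ and the indices $j_1,\dots,j_{i-1}$. This fixes $w=w_{i-1}(u)$. Let $V$ be the set of points of $S_{a,s}$ with these indices. Since $|a_i|\ge1$, (5) gives $V\subset B(w,2|a_i|\sqrt s)$. By homogeneity, $V$ is a union of at most $\Lambda(4\sqrt s)^d$ nonempty pieces of diameter at most $|a_i|/2$.

Choose a point $y$ in one piece. If $u$ lies in the same piece and $j=j_i(u)$, then $w_j=0$ and $|u_j|\ge|a_i|$. Hence $|y_j-w_j|\ge|a_i|/2$. Since $\|y-w\|^2\le4a_i^2s$, at most $16s$ indices $j$ have this property. Thus $j_i$ takes at most $16s\Lambda(4\sqrt s)^d$ values on $V$.

By induction on $i$, the vector $w_r(u)$ takes at most $Cs^C$ values on $S_{a,s}$. By (5), $\|u-w_r(u)\|\le(1+|a_b|)\sqrt s$; here we use that $a_{r+1}=a_b=0$ if $r<b$. Covering the part of $S$ in each of these balls by sets of diameter at most $1$, we obtain
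$$
\nu(S_{a,s})\le Cs^C(1+|a_b|)^d\le Cs^C\prod_{i=2}^b(1+|a_i|)^\epsilon.\tag{6}
$$

**Summation.** We have $h(z)\le2/(1+|z|)$ and $h(z)\le\exp(-\min\{z^2,1\}/8)$. On $S_{a,s}$, the second inequality gives $\prod_{j\ne j_1}h(u_j)^\epsilon\le e^{-\epsilon(s-3)/8}$. Applying the first to the remaining factors at $j_1,\dots,j_b$ yields
$$
H_l(u)\le Ce^{5\sqrt s-\epsilon s/8}(1+|a_1|)^{-l}\prod_{i=2}^b(1+|a_i|)^{-(l-\epsilon)}.
$$
Since $l-2\epsilon=1+\epsilon$, combining this with (6) gives
$$
\int_{S_{a,s}}H_l\,d\nu\le Cs^Ce^{5\sqrt s-\epsilon s/8}(1+|a_1|)^{-l}\prod_{i=2}^b(1+|a_i|)^{-1-\epsilon}.
$$
The sums over $a_2,\dots,a_b$ converge. By (5) with $i=0$, the condition $\|u\|\ge\rho$ forces $1+|a_1|\ge\rho/\sqrt s$. The sum of $(1+|a_1|)^{-l}$ over such $a_1$ is at most
$$
C(1+\rho/\sqrt s)^{1-l}\le Cs^{(l-1)/2}(1+\rho)^{1-l}.
$$
The remaining sum over $s\ge1$ converges. ∎

### B.2 Proof of Theorem 2

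We first reduce the risk to moments of a single weight, and then bound the bias. The reduction is standard.

**Lemma 1.** *Let the keys be i.i.d. copies of $k$ and let $K$ be bounded. Put $\xi=K(R(k-q))$ and suppose that $\bar\xi:=\mathbb E\xi\ne0$. Then*
$$
\mathbb E\|\widehat f_{N,R}(q)-f(q)\|^2\le\frac{4\|\mathbb E[\xi(f(k)-f(q))]\|^2}{\bar\xi^2}+\frac{8(4L^2+\sigma^2)\mathbb E\xi^2}{N\bar\xi^2}.
$$

*Proof.* Put $\xi_i=K(R(k_i-q))$ and $Y=N^{-1}\sum_i\xi_i(v_i-f(q))$. Clipping does not increase the distance to $f(q)$. So on the event $|N^{-1}\sum_i\xi_i-\bar\xi|\le|\bar\xi|/2$, the error is at most $2\|Y\|/|\bar\xi|$. Moreover,
$$
\mathbb E\|Y\|^2\le\|\mathbb E[\xi(f(k)-f(q))]\|^2+(4L^2+\sigma^2)\mathbb E\xi^2/N.
$$
The complementary event depends only on the keys. By Chebyshev's inequality its probability is at most $4\mathbb E\xi^2/(N\bar\xi^2)$. Given any keys, the risk is at most $4L^2+\sigma^2$, because the output is either a convex combination of the values or a point of the ball of radius $L$. ∎

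The next lemma supplies the cancellation, and is proved in Appendix B.6. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$.

**Lemma 2.** *Let $K(u)=\prod_j(\operatorname{sinc}u_j)^l$ with an integer $l\ge4$, and let $W^\top W=I_d$. For all $T>0$, $y\in\mathbb R^D$ and $i_1,i_2,i_3\in\{1,\dots,d\}$,*
$$
\Big|\int_{\mathbb R^d}\chi(t/T)\,t_{i_1}t_{i_2}t_{i_3}\;y\cdot(\nabla K)(Wt)\,dt\Big|\le C\|y\|,\qquad\int_{\mathbb R^d}K(Wt)\,dt\ge c.
$$
*The constants depend only on $d$ and $l$.*

Translate so that $q=0$. Take $C_0\ge2M$, so that $R\ge2$. Until the last step assume $l\ge4$, and write $H=H_4$.

**Derivatives of the kernel.** The function $\operatorname{sinc}$ and its first two derivatives are $\mathcal O(h)$, and $\operatorname{sinc}'(z)=\mathcal O(|z|)$. Hence
$$
|g|\le h^4,\qquad|g'(z)|\le C\min\{|z|,1\}h(z)^4,\qquad|g''|\le Ch^4.
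$$
The product rule and the Cauchy–Schwarz inequality then give
$$
\|\nabla K(u)\|+\|\nabla^2K(u)\|_{\mathrm{op}}\le Cn(u)\prod_jh(u_j)^4.
$$
The function $\sqrt n$ is $1$-Lipschitz, and the gradient of $\sum_j\log h(u_j)$ has norm at most $\sqrt{n(u)}$. So for $\|\delta\|\le1$,
$$
n(u+\delta)\prod_jh(u_j+\delta_j)^4\le4n(u)e^{4\sqrt{n(u)}+4}\prod_jh(u_j)^4\le CH(u).
$$
By Taylor's theorem, for $\|\delta\|\le1$,
$$
\|\nabla K(u)\|\le CH(u),\qquad|K(u+\delta)-K(u)-\nabla K(u)\cdot\delta|\le CH(u)\|\delta\|^2.\tag{7}
$$

**Rescaling the chart.** For $t\in R\Omega$, put $u(t)=R\Psi(t/R)=Wt+\delta(t)$. Definition 2 gives
$$
\|\delta(t)\|\le2M\|t\|^2/R,\qquad\|\delta(t)-Q(t,t)/R\|\le M\|t\|^3/R^2.\tag{8}
$$
The images of Lebesgue measure under $t\mapsto u(t)$ and $t\mapsto Wt$ are carried by homogeneous sets. Each gives mass at most $2^d$ to a set of diameter at most $1$. Also $\|u(t)\|\ge\|t\|/2$. Theorem 1 therefore yields
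$$
\int_{t\in R\Omega,\ \|t\|\ge\rho}H(u(t))\,dt+\int_{\|t\|\ge\rho}H(Wt)\,dt\le C(1+\rho)^{-3}.\tag{9}
$$
In particular, both weights have bounded moments of orders $0$, $1$ and $2$.

Theorem 1 also applies to the image of $R^d\mu/M$ under $y\mapsto Ry$. Since $\mu'\le\mu$ and $\mu'$ vanishes on $B(0,1/(4M))$,
$$
R^d\int|K(Ry)|\,\mu'(dy)\le CR^{-3}.\tag{10}
$$

**Upper bound on the bias.** On $\Omega$, the assumptions give $(f(\Psi(x))-f(0))p(x)=p_0\Gamma Wx+\mathcal O(L\|x\|^2)$. By (9) and (10),
$$
R^d\,\mathbb E[\xi(f(k)-f(0))]=\frac{p_0}R\Gamma W\mathcal I+\mathcal O(LR^{-2}),\qquad\mathcal I:=\int_{R\Omega}K(u(t))\,t\,dt.
$$
We claim that $\|\mathcal I\|\le C/R$. Put $T=\sqrt R/(2M)$, so that $B(0,T)\subset R\Omega$. By (9), inserting the factor $\chi(t/T)$ changes $\mathcal I$ by at most $C(1+T)^{-2}\le C/R$.

For $\|t\|\le T$ we have $\|\delta(t)\|\le1$. So (7) and (8) give
$$
K(u(t))=K(Wt)+\frac1R(\nabla K)(Wt)\cdot Q(t,t)+\mathcal O\Big(H(Wt)\frac{\|t\|^3+\|t\|^4}{R^2}\Big).
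$$
Multiply by $\chi(t/T)\,t$ and integrate.

- The first term contributes zero, since the integrand is odd.
- The second contributes $\mathcal O(1/R)$. To see this, expand $Q(t,t)=\sum_{i,j}t_it_jQ(e_i,e_j)$ and apply Lemma 2.
- For the third, (9) gives $\int_{\|t\|\le T}H(Wt)(\|t\|^4+\|t\|^5)\,dt\le C(1+T^2)\le CR$. It also contributes $\mathcal O(1/R)$.

This proves the claim, and hence
$$
\|\mathbb E[\xi(f(k)-f(0))]\|\le CLR^{-d-2}.\tag{11}
$$

**Moments of the weight.** We have $|K|\le1$ and $p(t/R)\le p_0+M\|t\|/R$. So (9) and (10) give $R^d\mathbb E\xi^2\le C(p_0+1/R)\le Cp_0$.

Similarly, $R^d\bar\xi=p_0\int_{\|t\|\le T}K(u(t))\,dt+\mathcal O(1/R)$. On this ball, (7) and (8) give $|K(u(t))-K(Wt)|\le CH(Wt)\|t\|^2/R$. By (9) and Lemma 2,
$$
R^d\bar\xi=p_0\int_{\mathbb R^d}K(Wt)\,dt+\mathcal O(1/R)\ge cp_0,
$$
provided $C_0$ is large enough. Substituting these two bounds and (11) into Lemma 1 proves the theorem for $l\ge4$.

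**The case $l=2$.** If $\|x\|\le1/(3MR)$, then $\|R\Psi(x)\|\le1$ and $p(x)\ge p_0/2$. Since $0\le K\le1$, (3) gives $\bar\xi\ge cp_0R^{-d}$, and $\mathbb E\xi^2\le\bar\xi$. On $S$ we have $\|f(y)-f(0)\|\le2L\min\{1,\|y\|\}$. Thus (4) with $\gamma=1$ gives
$$
\|\mathbb E[\xi(f(k)-f(0))]\|\le CLR^{-d-1}\log R.
$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Upper bounds

For (a), write $k_0=q$. For $0\le i\le N$, let $n_i$ be the number of $j\in\{0,\dots,N\}$ with $\|k_j-k_i\|\le1/R$. Put
$$
T_i=\frac1{n_i}\Big(\sigma^2+L^2+L^2\sum_{j=0}^NK(R(k_i-k_j))\min\{1,\|k_i-k_j\|\}^{2\beta}\Big).
$$
Given $k_0,\dots,k_N$, the risk at $k_0$ is at most $CT_0$. If $n_0=1$, this holds because the risk is at most $4L^2+\sigma^2$. If $n_0\ge2$, then by (3) the denominator $Z$ in (1) is at least $(5/6)^ln_0/2$. The variance is at most $\sigma^2/Z$, because $0\le K\le1$. By Jensen's inequality, the squared bias is at most
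$$
Z^{-1}\sum_jK(R(k_j-k_0))\|f(k_j)-f(k_0)\|^2,
$$
and $\|f(x)-f(y)\|\le2L\min\{1,\|x-y\|\}^\beta$. This proves the bound $CT_0$.

If a set $A$ of diameter at most $1/R$ contains $k_i$ for exactly $t$ indices $i$, then $n_i\ge t$ for each of them. Therefore
$$
\sum_{i:\,k_i\in A}\frac1{n_i}\le1.\tag{12}
$$
It follows that $\sum_i1/n_i\le\mathcal N(S,1/R)$. It also follows that, for each $j$, the measure with mass $1/n_i$ at $R(k_i-k_j)$ for each $i$ satisfies the hypotheses of Theorem 1. Summing first over $i$ and applying (4), we find
$$
\sum_{i=0}^NT_i\le(\sigma^2+L^2)\mathcal N(S,1/R)+C(N+1)L^2\omega_{2\beta}(R).
$$
By exchangeability all $T_i$ have the same expectation, which proves (a).

For (b), count only the indices $j\le i$ in the definition of $n_i$. The same argument bounds the risk of $f^{(i)}(k_i)$ by $CT_i$. The $t$-th key to fall in $A$ now has $n_i\ge t$, so (12) holds with $1+\log(N+1)$ on the right. The bound on $\sum_iT_i$ is multiplied by this factor, which proves (b).

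#### B.3.2 Lower bound

The lower bound on the bias comes from one heavy atom that attracts the attention of distant queries.

**Lemma 3.** *Let $K\ge0$, and let the keys be i.i.d. from $\mu$ with $\mu(\{0\})\ge1/2$. Let $f\ge0$ be scalar with $f(0)=0$. Suppose that $\lambda:=K(Rq)>0$ and $\int_{y\ne0}K(R(y-q))\,\mu(dy)\le\lambda$. Suppose also that $f(y)\le f(q)$ for $\mu$-almost every $y$ with $K(R(y-q))>0$. Then $\mathbb E(f_{N,R}(q)-f(q))^2\ge f(q)^2/3750$.*

*Proof.* We apply Markov's inequality twice. With probability at least $1/3$, at least $N/4$ keys equal $0$. With probability at least $5/6$, the nonzero keys have total weight at most $6N\lambda$. Both events hold with probability at least $1/6$. The origin then receives at least $1/25$ of the normalized weight, so the conditional mean of the output is at most $\frac{24}{25}f(q)$. ∎

**Bias.** Put $z_i=(i+\frac12)\pi$ for $i\ge0$, and $c_0=\min\{1,(2\sum_iz_i^{-l})^{-1}\}$. For each $z_i\le R$, give mass $c_0z_i^{-l}$ to the point $z_ie_1/R$. Put the remaining mass at $0$, and take $f(x)=x_1^\beta$.

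At $q=z_ie_1/R$, the origin has weight $z_i^{-l}$ and the other nonzero atoms have weight $0$. So Lemma 3 applies. Averaging over $q$, and noting that $z_0<2\le R$, the risk is at least
$$
c\sum_{z_i\le R}z_i^{-l}(z_i/R)^{2\beta}\ge c\,\omega_{2\beta}(R).
$$

**Variance.** Take $f=0$ and independent standard Gaussian noises. Let $\mu$ be uniform on $t=\min\{N,(\lfloor R/\pi\rfloor+1)^d\}$ points of $S\cap(\pi/R)\mathbb Z^D$. Only keys equal to $q$ receive weight. Their number $X$ is binomial with parameters $N$ and $1/t$. By the Cauchy–Schwarz inequality, the risk is
$$
\mathbb E\frac{\mathbf 1_{\{X\ge1\}}}X\ge\frac{\mathbb P(X\ge1)^2}{\mathbb EX}\ge(1-e^{-1})^2\frac tN\ge c\min\Big\{1,\frac{R^d}N\Big\}.
$$
The worse of the two models proves (c). ∎

### B.4 Proof of Theorem 4

**Upper bounds in (a) and (b).** Put $A=\int g$. It is positive for $\phi(z)=z^2$ and $\phi(z)=z^3$, where it equals $\pi$ and $3\pi/4$. Define
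$$
P_jF(x)=A^{-1}\int g(z)F(x+ze_j/R)\,dz,\qquad P=P_1\cdots P_D.
$$
Let $\tau=R^{-(m+1)}$ in (a) and $\tau=R^{-1}$ in (b). We claim that $\|P_jF-F\|_\infty\le C\tau$ for $F=p$ and $F=fp$.

Under the moment conditions, this is Taylor's theorem. In the other two cases put $\Theta(z)=F(x+ze_j/R)+F(x-ze_j/R)-2F(x)$. Since $g$ is even, $P_jF(x)-F(x)=A^{-1}\int_0^\infty g\Theta$.

For $\phi(z)=z^2$, this has norm at most $C\int_0^\infty z^{-2}\min\{1,z^2/R^2\}\,dz\le C/R$.

For $\phi(z)=z^3$, we have $g(z)=(3\sin z-\sin3z)/(4z^3)$. Integration by parts shows that $G_1(z):=\int_z^\infty g=\mathcal O(z^{-3})$. Hence $G_2(z):=\int_z^\infty G_1$ is integrable on $(0,\infty)$. Now $\Theta(0)=\Theta'(0)=0$, and $\Theta,\Theta'$ are bounded. Two integrations by parts give $\int_0^\infty g\Theta=\int_0^\infty G_2\Theta''=\mathcal O(R^{-2})$. This proves the claim.

Each $P_j$ has norm at most $\|g\|_1/|A|$ on bounded functions, and $PF-F=\sum_jP_1\cdots P_{j-1}(P_jF-F)$. Thus $\|PF-F\|_\infty\le C\tau$. In the notation of Lemma 1,
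$$
\bar\xi=(A/R)^D\big(p(q)+\mathcal O(\tau)\big),\qquad\mathbb E[\xi(f(k)-f(q))]=\mathcal O(\tau R^{-D}),\qquad\mathbb E\xi^2\le CR^{-D}.
$$
If $\tau\le cp(q)$ for a small enough $c$, Lemma 1 gives the result. Otherwise the trivial bound $4L^2+\sigma^2$ does.

**Lower bound in (b).** Let $w_i=\xi_i/\sum_j\xi_j$. The risk equals $\mathbb E(\sum_iw_if(k_i))^2+\mathbb E\sum_iw_i^2$. Use $\sum_j\xi_j\le1+\sum_{j\ge2}\xi_j$ and apply Jensen's inequality given $k_1$. This yields
$$
\mathbb E\sum_iw_if(k_i)\ge\frac{N\,\mathbb E[\xi f(k)]}{1+(N-1)\bar\xi},\qquad\mathbb E\sum_iw_i^2\ge\frac{N\,\mathbb E\xi^2}{(1+(N-1)\bar\xi)^2}.\tag{13}
$$

If $R\le2$, the first bound is at least $\mathbb E[\xi f(k)]\ge c$, by (3) on $B(0,1/2)$.

Next let $2\le R\le N^{1/D}$. Then $1+(N-1)\bar\xi\le CNR^{-D}$ and $\mathbb E\xi^2\ge cR^{-D}$. Integrating over $[1,3]\times[-1/R,1/R]^{D-1}$ and using $\int_1^3\sin^2(Rx)\,dx\ge3/4$ gives $\mathbb E[\xi f(k)]\ge cR^{-D-1}$. By (13), the risk is at least $c(R^{-2}+R^D/N)\ge cN^{-2/(D+2)}$.

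Finally let $R>N^{1/D}$. Put
$$
\zeta_i=R^{2D}\xi_i=\prod_{j=1}^D\frac{\sin^2(Rk_{ij})}{k_{ij}^2},\qquad\frac1\theta=2+\frac1{D+2}.
$$
The inequality $\sin^2(Rx)\ge1/5$ holds on at least a fixed fraction of $[0,N^{-1/D}]$. Hence $\mathbb P(\zeta_1\ge5^{-D}N^2)\ge c/N$.

Since $\theta<1/2$, we have $\mathbb E\zeta_i^\theta\le\prod_j\mathbb E|k_{ij}|^{-2\theta}\le C$. By subadditivity of $x\mapsto x^\theta$ and Markov's inequality, $\sum_{i\ge2}\zeta_i\le CN^{1/\theta}$ with probability at least $1/2$. By independence, $w_1\ge cN^{-1/(D+2)}$ with probability at least $c/N$. The risk is therefore at least $N\,\mathbb Ew_1^2\ge cN^{-2/(D+2)}$.

**Part (c).** The kernel $K$ is Lipschitz and takes both signs, so its range contains an interval $[-2a,2a]$ with $a>0$. Choose a segment along which $\xi_1$, as a function of $k_1$, runs from $-2a$ to $2a$. Choose $k_2$ with $\xi_2=a$, and $k_3,\dots,k_N$ with $\xi_i=0$.

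This gives a segment in $\mathbb R^{ND}$ on which $Z=\sum_i\xi_i$ takes both signs and $\xi_2>a/2$. Both properties persist under small translations of the segment. On each translate there is a subinterval with an endpoint $t_0$ such that $0<Z(t)\le C|t-t_0|$ in its interior. So $Z^{-2}\mathbf 1_{\{Z\ne0\}}$ has infinite integral along each translate.

Where $Z\ne0$, the conditional variance of the output is at least $\xi_2^2/Z^2$. The joint density of the keys is bounded below on compact sets. By Tonelli's theorem, the risk is infinite. ∎

### B.5 Proof of Proposition 1

Take a large $z\in\pi(\mathbb Z+\frac12)$. Put $D=\lceil z^l\rceil$, $r=z^{-l/d}$ and $R=z/r$, so that $r=R^{-l/(l+d)}$. Let $S=\{0,re_1,\dots,re_D\}$. This set has diameter $\sqrt2\,r$ and at most $3r^{-d}$ points, which gives the covering bound.

Let $\mu$ give mass $1/2$ to the origin and $1/(2D)$ to each other point, and let $f(x)=\|x\|$. At $q=re_j$ we have $K(Rq)=z^{-l}$ and
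$$
\int_{y\ne0}K(R(y-q))\,\mu(dy)\le\tfrac12\big(D^{-1}+z^{-2l}\big)\le z^{-l}.
$$
By Lemma 3, the risk averaged over $q\sim\mu$ is at least $r^2/7500$. ∎

### B.6 Proof of Lemma 2

We use two known facts. Marginals and convolutions of log-concave densities are log-concave [20]. Also, for each dimension $r$ there are $A_r,a_r>0$ such that every upper semicontinuous log-concave density on $\mathbb R^r$ with mean zero and identity covariance is at most $A_re^{-a_r\|x\|}$ [19, Theorem 5(a) of the arXiv version].

Let $U$ be uniform on $[-1,1]^D$, and put $F(u)=\prod_j\operatorname{sinc}u_j=\mathbb Ee^{\mathrm iU\cdot u}$. Then $K=F^l$. The vector $X=W^\top U$ has an even log-concave density $\varrho$ with covariance $I_d/3$. Its Fourier transform is $F(Wt)$, and $\varrho(x)\le Ce^{-c\|x\|}$.

**Derivatives of $\varrho$.** On each line parallel to $e_i$, the function $\varrho$ is unimodal, so its variation is twice its supremum. Integrate over these lines and use the exponential envelope. This shows that the distributional derivative $\partial_i\varrho$ is a signed measure of total variation at most $C$. Its Fourier transform is $-\mathrm i\,t_iF(Wt)$.

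**The gradient of $F$.** We have $y\cdot(\nabla F)(Wt)=\mathrm i\,\mathbb E[(y\cdot U)e^{\mathrm it\cdot X}]$. This is $\mathrm i$ times the Fourier transform of the finite signed measure $E\mapsto\mathbb E[(y\cdot U)\mathbf 1_E(X)]$.

Write $y=Wy_1+y_2$ with $W^\top y_2=0$. If $y_2\ne0$, put $X'=y_2\cdot U/\|y_2\|$. Then $(X,X')$ has a log-concave density with mean zero and covariance $I_{d+1}/3$, and $|y\cdot U|\le\|y\|(\|X\|+|X'|)$. So the signed measure has an integrable density $\eta$ with
$$
|\eta(x)|\le C\|y\|\int_{\mathbb R}(\|x\|+|x'|)e^{-c\|(x,x')\|}\,dx'\le C\|y\|.
$$
If $y_2=0$, the same bound follows from $|\eta(x)|\le\|y\|\|x\|\varrho(x)$.

**Conclusion.** Since $y\cdot\nabla K=lF^{l-1}\,y\cdot\nabla F$, the function $t_{i_1}t_{i_2}t_{i_3}\,y\cdot(\nabla K)(Wt)$ is a constant of modulus $l$ times the Fourier transform of
$$
G=\partial_{i_1}\varrho*\partial_{i_2}\varrho*\partial_{i_3}\varrho*\varrho^{*(l-4)}*\eta.
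$$
The factor $\varrho^{*(l-4)}$ is omitted when $l=4$. The function $G$ is integrable and $\|G\|_\infty\le C\|y\|$. Writing $\mathcal F$ for the Fourier transform, Fubini's theorem gives
$$
\Big|\int\chi(t/T)\,\mathcal FG(t)\,dt\Big|=\Big|\int T^d\mathcal F\chi(Tx)\,G(x)\,dx\Big|\le\|\mathcal F\chi\|_1\|G\|_\infty.
$$
This proves the first claim.

For the second claim, $K(Wt)$ is integrable by Theorem 1. Fourier inversion gives $\int K(Wt)\,dt=(2\pi)^d\varrho^{*l}(0)$. The density $\varrho^{*l}$ is even and log-concave, so it is largest at $0$. By Markov's inequality it gives mass at least $1/2$ to $B(0,\sqrt{2ld/3})$. Hence $\varrho^{*l}(0)\ge c$. ∎
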